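# The Frequentist Rate of the Bayes Optimal Algorithm in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frequentist simple regret of the exact Bayes optimal algorithm for fixed-budget best arm identification, with $K$ unit-variance normal arms and a flat prior. For means $\mu_1>\mu_2\ge\dots\ge\mu_K$, let
$$\gamma(\boldsymbol\mu)=\min_{1\le k<K}\frac{(\mu_k-\mu_{k+1})^2}{2^{K-k+2}}.$$
We prove that the exponential decay rate of the regret is at most $\gamma(\boldsymbol\mu)$ on every instance, and that the ratio of the rate to $\gamma(\boldsymbol\mu)$ tends to one as $\gamma(\boldsymbol\mu)\to0$. With three or more arms, the Bayes optimal algorithm is therefore exponentially worse than uniform sampling on *every* instance. Asymptotically, it needs at least $2^{K-1}/K$ times as many samples to reach the same regret. The cause is that exact lookahead postpones difficult choices, which can lead it to spend half of its remaining budget on each inferior arm in turn.

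## Quote

Aristotle reports the first of Zeno's arguments about motion as follows (*Physics* VI.9, translated by Hardie and Gaye).

> That which is in locomotion must arrive at the half-way stage before it arrives at the goal.

The algorithm studied here can behave like Zeno's runner. It gives half of its budget to the worst arm, half of the rest to the second worst, and reaches the two best arms with very little left.

## 1 Introduction

In fixed-budget best arm identification (BAI), a forecaster distributes $T$ samples adaptively over $K$ arms and then recommends one arm. Given a prior, the problem has an exact solution by dynamic programming, called the Bayes optimal algorithm. This algorithm is too expensive to compute, but it is the ideal that the knowledge gradient and other lookahead methods approximate. It is natural to ask how well the ideal itself performs on a fixed instance.

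Komiyama (2022) found a three-armed instance on which its simple regret is only polynomially small. The example requires an exact tie between two inferior arms, and he conjectured that the regret is exponentially small on almost all instances. This leaves open the possibility that the algorithm is a good frequentist procedure outside a negligible set.

We show that the conjecture is true for the prior he considers, and that the algorithm is nevertheless a poor frequentist procedure everywhere. We give an explicit upper bound on its rate and prove that the bound is asymptotically exact on hard instances. The bound is exponentially small in $K$, even when $K-2$ of the arms are far worse than the other two.

Section 2 defines the algorithm and gives two tools for comparing its values. Section 3 states the results, which are proved in Sections 4 and 5. Section 6 explains the two main lemmas. Section 7 reviews related work and Section 8 concludes. The appendices contain the proofs of all lemmas.

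### 1.1 Problem setup

There are $K\ge2$ arms. A draw of arm $i$ gives an independent $\mathcal N(\mu_i,1)$ reward. We assume that the best arm is unique and, unless stated otherwise, label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. The forecaster does not know this order. Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$. After $T$ rounds, arm $i$ has been drawn $N_i$ times and the forecaster recommends an arm $J$. The frequentist simple regret is
$$\mathrm R_{\boldsymbol\mu}(T)=\mu_1-\mathbb E_{\boldsymbol\mu}[\mu_J].$$

### 1.2 Convergence rates

Define the lower and upper frequentist rates
$$\Gamma^-(\boldsymbol\mu)=\liminf_{T\to\infty}\frac{-\log \mathrm R_{\boldsymbol\mu}(T)}T,\qquad \Gamma^+(\boldsymbol\mu)=\limsup_{T\to\infty}\frac{-\log \mathrm R_{\boldsymbol\mu}(T)}T .$$
They do not change if the regret is replaced by $\mathbb P_{\boldsymbol\mu}[J\ne1]$. Under uniform sampling, the difference of two empirical means has variance asymptotic to $2K/T$. Both rates then equal
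$$\Gamma^{\rm unif}(\boldsymbol\mu)=\frac{(\mu_1-\mu_2)^2}{4K}.$$

## 2 Bayes Optimal Algorithm and Value Function

### 2.1 State evolution and Bellman equation

We use the model of Komiyama (2022). The prior is flat, and the first $K$ rounds draw each arm once. A state consists of the empirical means $x\in\mathbb R^K$, the counts $n\in\mathbb N^K$, and the number $r$ of remaining draws. The posterior of arm $i$ is $\mathcal N(x_i,1/n_i)$. During a run, $\sum_i n_i+r=T$.

The symbols $\mathbb P$ and $\mathbb E$ without an instance as subscript refer to the posterior predictive law. Under this law, raising the count of arm $i$ from $n_i$ to $n_i'$ moves $x_i$ by an independent centered normal variable of variance $1/n_i-1/n_i'$.

Minimizing the Bayesian simple regret amounts to maximizing the expected final value of $\max_i x_i$. With $\zeta$ standard normal and $\mathbf e_i$ the $i$th unit vector, the Bellman equation is
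$$V_0(x,n)=\max_i x_i,\qquad Q_{r,i}(x,n)=\mathbb E\,V_{r-1}\Big(x+\frac{\zeta\,\mathbf e_i}{\sqrt{n_i(n_i+1)}},\,n+\mathbf e_i\Big),\qquad V_r=\max_iQ_{r,i}.$$
By induction, $V_r$ is convex and Lipschitz in $x$ and nondecreasing in $r$.

**Definition 1** (Bayes optimal algorithm). A Bayes optimal algorithm always draws a maximizer of $Q_{r,i}$ and recommends an arm with the largest final empirical mean. Ties may be broken in any way.

From now on, $\Gamma^\pm$ refer to an arbitrary choice of such an algorithm for each $T$.

### 2.2 Comparison of experiments

We never solve the Bellman equation. We bound its solution by showing that real draws can reproduce certain artificial experiments.

**Lemma 1** (Comparison). Let $Y_0=x,Y_1,\dots,Y_\tau$ be an adapted process in $\mathbb R^K$ whose increments are conditionally $\mathcal N(0,C_t)$, with $C_t$ predictable. Let $n=\nu_0\le\nu_1\le\dots\le\nu_\tau$ be predictable integer vectors with $\|\nu_\tau-n\|_1\le r$. Suppose that, for every $t$,
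$$\sum_{u\le t}C_u\preceq\operatorname{diag}\big(1/n_i-1/\nu_{t,i}\big).$$
Then $\mathbb E\max_iY_{\tau,i}\le V_r(x,n)$.

Processes of bounded random length are covered by adding zero increments. A first consequence is that one draw carries a polynomial share of the value of the whole remaining budget.

**Lemma 2** (Value of one draw). If $r\ge1$ and $\sum_in_i+r\le T$, then
$$V_r-V_{r-1}\ge\frac{V_r-V_0}{4KT^2}.$$

## 3 Main Result: The Rate of the Bayes Optimal Algorithm

Let
$$\gamma(\boldsymbol\mu)=\min_{1\le k<K}\frac{(\mu_k-\mu_{k+1})^2}{2^{K-k+2}}.\tag{1}$$

**Theorem 3** (Upper bound on the rate). For every $K\ge2$ and every instance, $\Gamma^+(\boldsymbol\mu)\le\gamma(\boldsymbol\mu)$.

**Theorem 4** (Sharpness). For every $K\ge2$ and $\eta\in(0,1)$ there is $c=c(K,\eta)>0$ such that, for every instance,
$$\Gamma^-(\boldsymbol\mu)\ge(1-\eta)\min\{\gamma(\boldsymbol\mu),c\}.$$

Thus $\Gamma^\pm(\boldsymbol\mu)=(1+o(1))\gamma(\boldsymbol\mu)$ as $\gamma(\boldsymbol\mu)\to0$, uniformly over instances. Only one gap needs to be small. For three arms, the formula reads
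$$\gamma(\boldsymbol\mu)=\min\Big\{\frac{(\mu_1-\mu_2)^2}{16},\ \frac{(\mu_2-\mu_3)^2}{8}\Big\}.$$

Taking $k=1$ in (1) gives the following.

**Corollary 5** (Uniform sampling is better everywhere). For $K\ge3$ and every instance with a unique best arm,
$$\Gamma^+(\boldsymbol\mu)\le\frac{K}{2^{K-1}}\,\Gamma^{\rm unif}(\boldsymbol\mu)<\Gamma^{\rm unif}(\boldsymbol\mu).$$

For example, on every ten-armed instance, uniform sampling with $T/50$ draws eventually has smaller regret than the Bayes optimal algorithm with $T$ draws.

**Corollary 6** (Exponential convergence). On an instance with a unique best arm, the rate is positive if all means are distinct and zero otherwise. In particular, the conjecture of Komiyama (2022) holds for the flat prior.

**Remark 1.** Corollary 5 does not contradict Bayes optimality. The horizon beyond which uniform sampling wins depends on the instance, so the comparison cannot be averaged over instances at a fixed $T$.

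## 4 Proof of Theorem 3

We construct an event on which arms $K,K-1,\dots,k+2$ each take half of the remaining budget, at a subexponential cost in probability. Only the samples left for arms $k$ and $k+1$ then need to be misleading.

Fix $\varepsilon\in(0,1/2)$. Let $k$ be the largest minimizer in (1), so that $\mu_{k+1}>\dots>\mu_K$. Put
$$a=k+1,\qquad b=k,\qquad \bar\mu=\frac{\mu_k+\mu_{k+1}}2,\qquad S=K-k-1.$$
For $1\le s\le S$, let $\ell_s=K+1-s$ and $y_s=\mu_{\ell_s}$. Then $y_1<\dots<y_S<\bar\mu$. Define
$$L=\log T,\quad M_s=L^{2s+1},\quad n_0=\lceil M_{S+1}^3\rceil,\quad w_s=\frac{\sqrt s+\sqrt{s+1}}2,\quad d(j,M)=\sqrt{\frac{M^2+\log j}{j}}.$$
The $\mathcal N(0,1/j)$ density at $d(j,M)$ equals $e^{-M^2/2}/\sqrt{2\pi}$ for every $j$.

Generate $T$ rewards of every arm in advance. Write $\approx$ for equality within $1/T$. For $S\ge1$, let $\mathcal X$ be the event that the following conditions hold.

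- **Arm $\ell_1$.** For all $n$, $|n(\hat\mu_{\ell_1,n}-y_1)-w_1M_1|<L$.
- **Arm $\ell_s$, $2\le s\le S$.** First, $\hat\mu_{\ell_s,1}\approx-LM_{s-1}$. For $2\le n<n_0$, $\hat\mu_{\ell_s,n}\approx y_{s-1}$. For $n\ge n_0$, $|n(\hat\mu_{\ell_s,n}-y_s)-w_sM_s|<L$.
- **Arm $a$.** First, $\hat\mu_{a,1}\approx M_1/2$. For $1\le s\le S$, $\hat\mu_{a,s+1}\approx y_s-d(s+1,M_s)$. For $n\ge S+2$, $0<n(\hat\mu_{a,n}-\bar\mu)<2L$.
- **Arm $b$.** For $1\le s\le S$, $\hat\mu_{b,s}\approx y_s-d(s,M_s)$. Next, $\hat\mu_{b,S+1}\approx-LM_S$. For $n\ge S+2$, $-2L<n(\hat\mu_{b,n}-\bar\mu)<0$.
- **Arms $i<k$.** $\hat\mu_{i,1}\approx-M_{S+1}$.

For $S=0$, we keep the condition on arms $i<k$. On each of $a$ and $b$ we impose only the last condition, now for all $n\ge1$.

Let $\boldsymbol\mu'$ be the instance obtained by replacing $\mu_a$ and $\mu_b$ with $\bar\mu$.

**Lemma 7** (Probability of the event). $\mathbb P_{\boldsymbol\mu'}[\mathcal X]\ge e^{-o(T)}$.

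The *depth* of arm $h$ at a state is $\max_ix_i-x_h$. Also define
$$z=\min_i\sqrt{n_i(n_i+1)}\,\Big|x_i-\max_{j\ne i}x_j\Big|.$$

**Lemma 8** (Deep arms are not drawn). For large $T$, an arm of depth $g$ is not drawn if $g^2/4>z^2/2+2z+4L$.

**Lemma 9** (Waiting). Fix $s\ge1$ and $y\in\mathbb R$, and let $M=M_s$. Suppose that a state and three distinct arms $\ell,a,b$ satisfy the following:

1. $n_a=s+1$, $n_b=s$, and $x_h\approx y-d(n_h,M)$ for $h=a,b$;
2. $n_\ell\le r-\varepsilon T$ and $|n_\ell(x_\ell-y)-w_sM|<L$;
3. $x_\ell-x_j\ge(s+2)M\sqrt{1/n_\ell+1/n_j}$ for every other arm $j$.

Then, for $T$ larger than a threshold that does not depend on the state, $\ell$ is the unique maximizer of $Q_{r,i}$.

*Proof of Theorem 3.* Let $T$ be large and suppose that $\mathcal X$ holds. We repeatedly use the following consequence of Lemma 8: if $z=O(L^j)$ with $j\ge1$, then no arm of depth $\Omega(L^{j+1})$ is drawn.

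We show that the run passes through the phases below until its budget is exhausted. For $S=0$, only the last case of the final phase occurs.

*Opening phase.* This phase lasts while $n_a=1$. The two largest empirical means are $x_a\approx M_1/2$ and $x_{\ell_1}\in[-o(M_1),(w_1+o(1))M_1]$. Since $w_1-1/2=1/\sqrt2$, arm $a$ shows that $z\le(1+o(1))M_1$. Every other arm has depth at least $(3/2-o(1))M_1$. As $9/16>1/2$, Lemma 8 permits only $a$ and $\ell_1$. The second draw of $a$ starts waiting phase 1.

*Waiting phase $s$.* At the start of this phase:

- $(n_a,n_b)=(s+1,s)$;
- the arms $\ell_{s'}$ with $s'>s$ and the arms $i<k$ have one sample each;
- if $s\ge2$, each of $\ell_1,\dots,\ell_s$ has at least $n_0$ samples.

We apply Lemma 9 with $\ell=\ell_s$ and $y=y_s$. Condition 3 holds for $\ell_{s'}$ with $s'<s$, because the gap is $y_s-y_{s'}+o(1)$ and $M_s/\sqrt{n_0}\to0$. It holds for the remaining arms because their gaps are $\Omega(LM_s)$. Hence only $\ell_s$ is drawn until
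$$n_{\ell_s}>r-\varepsilon T.\tag{2}$$
This ends the phase. For $s=1$ we have $n_{\ell_1}+r=T-O(1)$, so (2) implies $n_{\ell_1}\ge n_0$.

*Transition from $s$ to $s+1\le S$.* As long as $n_a=s+1$ or $n_b=s$, we have $z=O(M_s)$. One more draw of $a$ or $b$ takes that arm to depth $\Omega(L^2M_s)$. So each of the two is drawn at most once, and apart from them only $\ell_1,\dots,\ell_s$ can be drawn.

Once $(n_a,n_b)=(s+2,s+1)$, we have $z=O(LM_s)$ as long as $n_{\ell_{s+1}}<n_0$. This is clear when that count is one. At counts $2,\dots,n_0-1$, the best competitor of $\ell_{s+1}$ is $\ell_s$, and their means differ by $O(M_s/n_0)$.

During this period all arms other than $\ell_1,\dots,\ell_{s+1}$ have depth $\Omega(L^2M_s)$ and are not drawn. When $n_{\ell_{s+1}}$ reaches $n_0$, waiting phase $s+1$ starts.

*Final phase.* This follows waiting phase $S$.

- While $n_a=S+1$, we have $z=O(M_S)$. Hence $n_b$ cannot exceed $S+1$ before $n_a$ does.
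- While $n_b\le S+1$, we have $z=O(LM_S)$.
- Afterwards, $a$ is the empirical leader and $x_a-x_b\le4L/\min(n_a,n_b)$. The less sampled of the two arms shows that $z=O(L)$.

The arms $i<k$ have depth $\Omega(L^2M_S)$ and are never drawn again.

In no phase is one of the arms $1,\dots,k$ the empirical leader. Therefore $J\ne1$.

We next count the draws of $a$ and $b$. If the run ends before the final phase, then $N_a+N_b=O(1)$. Otherwise, let $r_s$ be the remaining budget at the end of waiting phase $s$, and let $r_0=T$. At that time $n_{\ell_s}\le r_{s-1}-r_s+1$. By (2),
$$r_s\le\frac{r_{s-1}+\varepsilon T+1}2,\qquad\text{so}\qquad r_S\le(2^{-S}+\varepsilon)T+1.$$
Thus $\mathcal X$ implies the event
$$\mathcal A=\Big\{J\ne1,\ \ N_a+N_b\le(2^{-S}+2\varepsilon)T,\ \ |N_h(\hat\mu_{h,N_h}-\bar\mu)|\le\sqrt T\ \text{ for }h=a,b\Big\},$$
which depends only on the observed history. On $\mathcal A$, the log likelihood ratio of the history under $\boldsymbol\mu$ against $\boldsymbol\mu'$ is
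$$\sum_{h=a,b}N_h\Big[(\mu_h-\bar\mu)(\hat\mu_{h,N_h}-\bar\mu)-\frac{(\mu_h-\bar\mu)^2}2\Big]\ge-\frac{(\mu_k-\mu_{k+1})^2}{8}(2^{-S}+2\varepsilon)T-O(\sqrt T).$$
Lemma 7 now gives $\Gamma^+(\boldsymbol\mu)\le(\mu_k-\mu_{k+1})^2(2^{-S}+2\varepsilon)/8$. Let $\varepsilon\to0$ and note that $8\cdot2^S=2^{K-k+2}$. ∎

## 5 Proof of Theorem 4

Order the arms by their final counts. We show that an arm can receive substantially more samples than all its predecessors together only if certain empirical means are close. We then add up the probabilistic costs of these near ties.

### 5.1 Wasteful draws are rare

Fix $\varepsilon\in(0,1/4]$ and $\kappa,\chi>0$, and let $\rho=\lfloor\varepsilon T\rfloor$. For a state and a nonempty proper subset $G$ of the arms, put
$$N=\min_{i\in G}n_i,\qquad R=T-\sum_{i\in G}n_i=r+\sum_{h\notin G}n_h.$$
Let $y\ge y'$ be the two largest values among $(x_i)_{i\in G}$, with $y'=-\infty$ if $|G|=1$.

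**Definition 2.** A state with $r>\rho$ is *$G$-saturated* if

- (a) $N\ge R+\varepsilon T$;
- (b) $V_r-V_0\ge e^{-\kappa T}$;
- (c) for some $h\notin G$, $\quad y-y'\ge(1+\varepsilon)\dfrac{\sqrt{n_hR}}{N}(y-x_h)_++\chi$.

A draw of an arm of $G$ at such a state is *$G$-wasteful*.

**Lemma 10** (Few wasteful draws). There is $\kappa=\kappa(K,\varepsilon)>0$ such that, for every $\chi>0$ and every $\boldsymbol\mu$,
$$\mathbb P_{\boldsymbol\mu}\big[\text{for some }G\text{, at least }\varepsilon T\text{ draws are }G\text{-wasteful}\big]\le e^{-\kappa T+o(T)}.$$

### 5.2 The cost of an error

For the rest of this section, $x_i=\hat\mu_{i,N_i}$ denotes the final empirical mean. Define
$$P_i=\max_{n<N_i}\frac{(\hat\mu_{i,n}-x_i)^2}{1/n-1/N_i},\qquad W=\sum_{i}\big[N_i(x_i-\mu_i)^2+P_i\big],$$
with $P_i=0$ if $N_i=1$.

For fixed values of the counts $N_i$ and of the maximizing indices, $W$ is a sum of at most $2K$ independent squared standard normals. A union bound over at most $T^{2K}$ choices gives, for $\theta>0$,
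$$\mathbb P_{\boldsymbol\mu}[W\ge2\theta T]\le e^{-\theta T+O(\log T)}.\tag{3}$$

We may assume $\gamma(\boldsymbol\mu)>0$. Fix $\eta\in(0,2^{-K})$ and let $\varepsilon=c_1\eta^6$, where $c_1>0$ is a sufficiently small universal constant. Take $\kappa$ from Lemma 10 and set
$$c=\kappa\varepsilon/8,\qquad\gamma_0=\min\{\gamma(\boldsymbol\mu),c\},\qquad\chi=\eta\sqrt{\gamma_0}/2.$$
Let $\mathcal B$ be the event that $J$ is not the best arm, $W\le2\gamma_0T$, and every $G$ has fewer than $\varepsilon T$ wasteful draws.

On a run in $\mathcal B$, **relabel the arms so that $N_1\le\dots\le N_K$.** The true means are then no longer sorted. Define
$$R_k=N_1+\dots+N_k,\qquad s_k=N_k-R_{k-1},$$
with $R_0=0$. Since $R_k=2R_{k-1}+s_k$,
$$T=\sum_{k=1}^K2^{K-k}s_k.\tag{4}$$
Call $k$ *active* if $s_k\ge\eta T$. Let $y_k\ge y_k'$ be the two largest values among $x_k,\dots,x_K$.

**Lemma 11** (A surplus forces a near tie). For large $T$, the following holds on $\mathcal B$. The index $K$ is not active. If $k$ is active, $h<k$, $y\le y_k$, and
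$$N_h(y-x_h)_+^2+P_h\le Z\le2\gamma_0T,$$
then
$$y-y_k'\le\frac{\sqrt{R_{k-1}Z}}{N_k}+\eta\sqrt{\gamma_0}.$$

*Proof of Theorem 4.* We bound $W$ from below on $\mathcal B$.

*Step 1: Dividing $W$ among blocks.* Let $q_0=0$, and let $q_j$ be the arm with the largest true mean among the indices above $q_{j-1}$. The blocks $(q_{j-1},q_j]$ partition $\{1,\dots,K\}$.

Consider a block $(p,q]$ that contains an active index. Since $K$ is not active, $q$ is not the worst arm. Let $\delta$ be the distance from $\mu_q$ to the next smaller true mean among all arms, and let $I=[\mu_q-\delta,\mu_q]$. At most $p$ arms are better than $q$, so (1) gives
$$\delta^2\ge2^{K-p+1}\gamma_0.\tag{5}$$

Let $\alpha$ be the length of $I\cap[x_q,\infty)$. For $i>p$ with $i\ne q$, let $\beta_i$ be the length of $I\cap(-\infty,x_i]$. Put
$$Z=\begin{cases}N_p(\mu_q-x_p)_+^2+P_p&\text{if }p\ge1,\\ P_J&\text{if }p=0\text{ and }J<q,\\0&\text{otherwise,}\end{cases}\qquad W_{p,q}=N_q\alpha^2+\sum_{i>p,\ i\ne q}N_i\beta_i^2+Z.$$

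The sum of $W_{p,q}$ over these blocks is at most $W$. Indeed, each $P_i$ occurs at most once, because an index $J<q_1$ is not the end of a block. Each length multiplied by $N_i$ belongs to a subinterval of the segment between $\mu_i$ and $x_i$. For a given $i$ these subintervals do not overlap: different blocks have nonoverlapping intervals $I$, and $[x_p,\mu_q]$ lies below the interval of the block ending at $p$.

*Step 2: One active index.* Let $k\in(p,q]$ be active, and let $\beta^{(k)}=\max\{\beta_i:i\ge k,\ i\ne q\}$. We claim that
$$(1-\eta)\delta\le\alpha+\beta^{(k)}+\frac{\sqrt{R_{k-1}Z}}{N_k}.\tag{6}$$

If $x_q\le x_i$ for some $i\ge k$ with $i\ne q$, then $\alpha+\beta^{(k)}\ge\delta$, and (6) holds.

Otherwise $x_q=y_k>y_k'$. With $y=\min\{x_q,\mu_q\}$, we have $\delta-\alpha-\beta^{(k)}\le(y-y_k')_+$. If $p\ge1$, apply Lemma 11 with $h=p$. If $p=0$, then $q$ is the best arm, so $J\ne q$ and $x_J\ge x_q$. Hence $J<k$, and we apply Lemma 11 with $h=J$. In both cases $Z\le W\le2\gamma_0T$, and (6) follows because $\sqrt{\gamma_0}\le\delta$.

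*Step 3: Summation.* Let $t_{p+1}=N_{p+1}$, and let $t_k=N_k-N_{k-1}$ for $p+1<k\le q$. Let $\theta_k=2^{p-k}$. The partial sums of the $t_k$ are the counts $N_k$, and $\sum_k\theta_k\le1$. Therefore
$$W_{p,q}\ge\sum_{\text{active }k\in(p,q]}A_k,\qquad A_k:=t_k\big(\alpha^2+(\beta^{(k)})^2\big)+\theta_kZ.$$
By (6) and the Cauchy–Schwarz inequality,
$$(1-\eta)^2\delta^2\le\frac{A_k}{\theta_k}\Big(\frac{2\theta_k}{t_k}+\frac{R_{k-1}}{N_k^2}\Big).$$

The expression in parentheses is at most $1/s_k$. For $k=p+1$, its product with $s_k$ equals $1-R_{k-1}^2/N_k^2$. For $k>p+1$, we have $\theta_k\le1/4$, $t_k\ge s_k$, and $s_kR_{k-1}\le N_k^2/4$, so the product is at most $3/4$.

By (5), it follows that $A_k\ge2(1-\eta)^2\gamma_0\,2^{K-k}s_k$. The inactive indices contribute at most $2^K\eta T$ to (4). Summing over the blocks gives
$$W\ge2(1-\eta)^2(1-2^K\eta)\,\gamma_0T\qquad\text{on }\mathcal B.$$

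An error outside $\mathcal B$ implies either $W>2\gamma_0T$ or the event of Lemma 10. Since $\gamma_0\le\kappa$, inequality (3) yields
$$\Gamma^-(\boldsymbol\mu)\ge(1-\eta)^2(1-2^K\eta)\gamma_0.$$
As $\eta$ can be taken arbitrarily small, the theorem follows. ∎

## 6 Proof Sketches of Lemmas 9 and 10

This section gives the intuition. The proofs are in Appendices E and F.

### 6.1 Sketch of the proof of Lemma 9

Further sampling matters mainly if $a$ or $b$ turns out to be close to the leader $\ell$. In either case the algorithm will draw $\ell$ about $(r-n_\ell)/2$ more times, so drawing $\ell$ now costs almost nothing. Drawing $a$ now loses one sample if the real competitor is $b$, and vice versa.

The posteriors of $a$ and $b$ have different variances and equal densities at $y$. Which arm is the likelier competitor therefore depends on the side of $y$ on which $\mu_\ell$ lies. By drawing $\ell$ first, the algorithm improves its chance of saving one sample. The advantage is tiny, but an exact optimizer pursues it until about half of the budget is gone.

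### 6.2 Sketch of the proof of Lemma 10

A random move of the top arm of $G$ is equivalent to a common move of all its relevant competitors. At a saturated state, these lie outside $G$. Lemma 1 reproduces the common move caused by $d$ draws by enlarging the sample sizes outside $G$ proportionally. This uses about $dR^2/N^2$ draws, plus $K$ for rounding.

Many wasteful draws would thus allow a strict improvement of an optimal algorithm. We turn this into a geometric tail bound under a reweighted predictive law, and then transfer the bound to $\mathbb P_{\boldsymbol\mu}$.

## 7 Related Work

**The Bayes optimal algorithm.** The closest work is Komiyama (2022), from which we take the model and the question. Lemma 8 is a version of his mock-sample bound on the expected Bellman improvement $Q_{r,i}-V_{r-1}$. The final phase in Section 4 uses his idea of hiding the best arm behind a tied pair. The optimality of balanced sampling for two arms, used in Lemma 9, also appears there; see Frazier, Powell and Dayanik (2008) for an earlier two-arm optimality result. Lemma 1 is an adaptive Gaussian comparison in the spirit of Blackwell (1953). To our knowledge, the waiting mechanism and formula (1) are new.

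**Best arm identification.** Audibert, Bubeck and Munos (2010) obtained exponential guarantees for successive rejects, and Wang, Tzeng and Proutiere (2023) developed large deviation bounds for adaptive sampling. Limits on achievable rates are studied by Carpentier and Locatelli (2016), Komiyama, Tsuchiya and Honda (2022), Degenne (2023), and Goldberger (2026). Imbens, Qin and Wager (2025) construct elimination designs that beat uniform sampling on every instance when $K\ge3$. Corollary 5 places the Bayes optimal algorithm below uniform sampling in the same ordering.

**Ranking and selection.** Glynn and Juneja (2004) found the static allocation with the best rate. Peng, Chong, Chen and Fu (2018) approximate the Bellman equation by a policy whose sampling ratios converge to that allocation. Wu and Zhou (2018) and Li and Wan (2026) show that convergence to such ratios need not give exponentially small error. Those results concern procedures that track an allocation, rather than the solution of the dynamic program.

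**Bayesian performance measures.** Komiyama, Ariu, Kato and Qin (2021) showed that the Bayesian simple regret for Bernoulli arms is of order $1/T$ and is driven by near ties between the two best arms. Huang, Hou and Tan (2026) find the same role for near ties in the Bayesian error probability. Events as rare as ours are invisible at these polynomial scales.

## 8 Discussion

We have determined the frequentist rate of the Bayes optimal algorithm on hard instances and bounded it on all instances. For $K\ge3$, exact lookahead gives a smaller rate than nonadaptive uniform sampling. The loss comes from the order of the draws, which the Bellman equation chooses for the sake of very small Bayesian gains.

The results have three limitations. They concern the flat prior and known equal variances. They take $T\to\infty$ with $K$ and $\boldsymbol\mu$ fixed, and the horizons required by our proofs are very large. Finally, the two bounds meet only as $\gamma(\boldsymbol\mu)\to0$, and we do not claim equality when $\gamma(\boldsymbol\mu)$ is large. We expect the following sharper statement.

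**Conjecture** (Exact equality for hard instances). For each $K$ there is $c_K>0$ such that $\Gamma^-(\boldsymbol\mu)=\Gamma^+(\boldsymbol\mu)=\gamma(\boldsymbol\mu)$ whenever $\gamma(\boldsymbol\mu)\le c_K$.

## A General Lemma

In the appendices, $X_t$ and $n_t$ are the means and counts after $t$ further draws under the predictive law. We write $X$, with coordinates $X_i$, for the final vector of means. Let $\phi_v$ be the $\mathcal N(0,v)$ density, and let $\psi(g,v)=\mathbb E(\sqrt v\,\zeta-g)_+$.

**Lemma 12** (Normal bounds).

(i) We have $\partial_v\psi(g,v)=\phi_v(g)/2$. For $g\ge0$ and $z=g/\sqrt v$,
$$c_0\sqrt v\,(1+z)^{-2}e^{-z^2/2}\le\psi(g,v)\le\sqrt{v/(2\pi)}\,e^{-z^2/2},$$
where $c_0>0$ is universal.

(ii) Suppose a real process starts at $-g$ and has a bounded number of conditionally centered normal increments, whose predictable variances sum to at most $v$. Its final value $\Xi$ satisfies $\mathbb E\,\Xi_+\le\psi(g,v)$ and $\mathbb E\,e^{\Xi}\le e^{-g+v/2}$.

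(iii) For every arm $i$ and $1\le q\le r$,
$$V_r-V_0\ge\psi\Big(\big|x_i-\max_{j\ne i}x_j\big|,\ \frac q{n_i(n_i+q)}\Big).$$

*Proof.* The derivative in (i) is the heat equation. The bounds follow from
$$\psi(g,v)=\sqrt v\,\phi_1(z)\int_0^\infty te^{-zt-t^2/2}\,dt,$$
restricting to $t\le1/(1+z)$ for the lower bound.

For (ii), let $v_t$ be the accumulated variance. Both $\psi(-\Xi_t,v-v_t)$ and $e^{\Xi_t+(v-v_t)/2}$ are martingales. They dominate $(\Xi_t)_+$ and $e^{\Xi_t}$, respectively.

The right side of (iii) is the gain from drawing arm $i$ exactly $q$ times. ∎

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\Sigma_t=\operatorname{diag}(1/n_i-1/\nu_{t,i})-\sum_{u\le t}C_u\succeq0$. With $\boldsymbol\zeta$ an independent standard normal vector, define
$$H_t=\mathbb E_{\boldsymbol\zeta}\,V_{r-\|\nu_t-n\|_1}\big(Y_t+\Sigma_t^{1/2}\boldsymbol\zeta,\ \nu_t\big).$$
Given the history through time $t-1$, the vector $Y_t+\Sigma_t^{1/2}\boldsymbol\zeta$ is normal with mean $Y_{t-1}$ and covariance
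$$C_t+\Sigma_t=\Sigma_{t-1}+\operatorname{diag}(1/\nu_{t-1,i}-1/\nu_{t,i}).$$
The same law results from starting at $(Y_{t-1}+\Sigma_{t-1}^{1/2}\boldsymbol\zeta,\nu_{t-1})$ and making the fixed draws $\nu_t-\nu_{t-1}$. Fixed draws are no better than optimal ones, so $H_t$ is a supermartingale. Finally, $H_0=V_r(x,n)$, and $H_\tau\ge\max_iY_{\tau,i}$ by Jensen's inequality. ∎

*Proof of Lemma 2.* Run an optimal algorithm with $r-1$ draws, and let $J$ be its recommendation. Put $\sigma=1/(3T^2)$. Let $Y^{(i)}$ be the process of means with the increments of coordinate $i$ multiplied by $1+\sigma$.

The extra accumulated variance is at most $3\sigma=T^{-2}\le1/n_{t,i}-1/(n_{t,i}+1)$. Hence Lemma 1 applies with $\nu_t=n_t+\mathbf e_i$ for $t\ge1$. Summing over $i$ gives
$$KV_r\ge\mathbb E\sum_iY^{(i)}_J=\mathbb E\big[KX_J+\sigma(X_J-x_J)\big]\ge KV_{r-1}+\sigma(V_{r-1}-V_0).$$
Thus $(K+\sigma)(V_r-V_{r-1})\ge\sigma(V_r-V_0)$, which implies the claim. ∎

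## C Proof of Lemma 7

Under $\boldsymbol\mu'$, the sequences $n(\hat\mu_{i,n}-\mu_i')$ are independent standard Gaussian random walks. For each walk, $\mathcal X$ prescribes at most $n_0$ initial windows, possibly followed by one fixed interval of length $2L$. We also require the first position in that interval to lie within $L/2$ of its center.

Each of these $L^{O(1)}$ initial requirements is a window of length at least $2/T$, within distance $L^{O(1)}$ of zero. Given the preceding requirements, it has probability at least $\exp(-L^{O(1)})$. Together they have probability at least $\exp(-L^{O(1)})$.

Divide the remaining steps into blocks of length at most $\lfloor L^2/8\rfloor$, using $O(T/L^2)$ blocks. By Kolmogorov's inequality, the walk stays at distance less than $L/2$ from its starting point throughout a block with probability at least $1/2$. By symmetry, with probability at least $1/4$ this happens and the net move is directed toward the center. The walk then stays in the interval and ends within $L/2$ of the center. All blocks succeed with probability at least $\exp(-O(T/L^2))$. ∎

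## D Proof of Lemma 8

Let $h$ have depth $g$, and let $\ell$ be the current leader. Draw $h$ and continue optimally. Then
$$\max_iX_i\le\max_{i\ne h}X_i+(X_h-X_\ell)_+.$$
Apply Lemma 1 with coordinate $h$ frozen. It bounds the mean of the first term by $V_{r-1}$. By Lemma 12, the second term has mean at most $\psi(g,2)\le e^{-g^2/4}$. Hence $Q_{r,h}\le V_{r-1}+e^{-g^2/4}$.

On the other hand, Lemma 2 and Lemma 12 with $q=1$ give
$$V_r-V_{r-1}\ge\frac{c_0}{4KT^3}(1+z)^{-2}e^{-z^2/2}>T^{-4}e^{-z^2/2-2z}$$
for large $T$. Thus $Q_{r,h}<V_r$. ∎

## E Proof of Lemma 9

All estimates below are uniform over the states in the lemma. Write $n=n_\ell$ and $w=w_s$, and put
$$\Lambda=\frac{M^2}2\Big(1+\frac{w^2}n\Big)\le\frac{(s+2)M^2}2,\qquad q=\lfloor\varepsilon T/4\rfloor,\qquad f(m)=\frac1{\lfloor m/2\rfloor}+\frac1{\lceil m/2\rceil}.$$
For $h\in\{a,b\}$, let $h'$ be the other of the two arms, and put
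$$g_h=x_\ell-x_h,\qquad v_h=\frac1n+\frac1{n_h},\qquad m_h=n+n_h+r.$$

Generate all future rewards in advance under the predictive law. Let
$$U_h=\big(\hat\mu_{h,\lceil m_h/2\rceil}-\hat\mu_{\ell,\lfloor m_h/2\rfloor}\big)_+,$$
and define $U_h^-$ in the same way with $m_h-1$ in place of $m_h$. By condition 2, all these indices exceed both $n+q$ and $n_h$. Finally, let
$$\xi=\hat\mu_{\ell,n+q},\qquad D_h=\mathbb E[U_h-U_h^-\mid\xi]\ge0.$$

### E.1 Upper bound for the other actions

Two counts with sum at most $m$ have reciprocals summing to at least $f(m)$. If at most $r$ draws go to $\ell$ and $h$, the accumulated variance of $X_h-X_\ell$ is therefore at most $v_h-f(m_h)$. Lemma 12(ii) gives
$$\mathbb E(X_h-X_\ell)_+\le\psi(g_h,v_h-f(m_h))=\mathbb EU_h.$$
With at most $r-1$ such draws, the bound is $\mathbb EU_h^-$. For every other arm $j$, condition 3 gives
$$\mathbb E(X_j-X_\ell)_+\le e^{-(s+2)^2M^2/2}\le e^{-\Lambda-M^2}.$$

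Now use $\max_jX_j\le X_\ell+\sum_{j\ne\ell}(X_j-X_\ell)_+$. If the first draw is $i\ne\ell$, at least one of the pairs $\{\ell,a\}$ and $\{\ell,b\}$ receives at most $r-1$ draws. Hence
$$Q_{r,i}\le x_\ell+\mathbb EU_a^-+\mathbb EU_b^-+\max\{\mathbb ED_a,\mathbb ED_b\}+Ke^{-\Lambda-M^2}.\tag{7}$$

### E.2 A policy that waits

Let $\lambda_h=g_h/v_h$ and $\sigma_h^2=1/(n_h(n_h+1))$. Let $\mathcal H_h$ be the event that the next draw of $h$ raises its mean by more than $\lambda_h\sigma_h^2/2$.

Consider the following policy. Draw $\ell$ exactly $q$ times, and then draw once the arm $h\in\{a,b\}$ with the larger $D_h$. If $\mathcal H_h$ occurs, complete the allocation that defines $U_h$. Otherwise complete the allocation that defines $U_{h'}^-$. Both cases use $r$ draws.

The value of this policy is at least $x_\ell+\mathbb E[U_h\mathbf 1_{\mathcal H_h}+U_{h'}^-\mathbf 1_{\mathcal H_h^c}]$. Therefore
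$$V_r\ge x_\ell+\mathbb EU_a^-+\mathbb EU_b^-+\mathbb E\max\{D_a,D_b\}-\mathrm{Err},\tag{8}$$
where
$$\mathrm{Err}=\sum_{h=a,b}\big(\mathbb E[U_h\mathbf 1_{\mathcal H_h^c}]+\mathbb P[\mathcal H_h]\,\mathbb EU_{h'}^-\big).$$
Here we used that $\mathcal H_h$ and $U_{h'}^-$ are independent for each fixed $h$.

To bound Err, put $\alpha=x_\ell-y$ and $\beta=y-x_h$. Then $n\alpha=wM+O(L)$ and $n_h\beta=\sqrt{n_h}\,M+o(1)$. We have the identity
$$\frac{g_h^2}{v_h}=n\alpha^2+n_h\beta^2-\frac{(n\alpha-n_h\beta)^2}{n+n_h}.$$
Since $(w-\sqrt{n_h})^2\le1/(16s)$ and $n+n_h\ge s+1$, it gives
$$\frac{g_h^2}{2v_h}\ge\Lambda-\frac{M^2}{32s(s+1)}-o(M^2).\tag{9}$$
Moreover, $\lambda_h$ is a weighted average of $n\alpha$ and $n_h\beta$. Hence $\lambda_h\ge(\sqrt s-o(1))M$, and
$$\frac{\lambda_h^2\sigma_h^2}8\ge\frac{sM^2}{8(s+1)(s+2)}-o(M^2).\tag{10}$$

We have $\mathbb P[\mathcal H_h]\le e^{-\lambda_h^2\sigma_h^2/8}$ and $\mathbb EU_h^-\le e^{-g_h^2/(2v_h)}$. For the remaining term, use $t_+\le e^{\lambda_ht}$. Exponential tilting shifts the mean of the first increment of arm $h$ to $\lambda_h\sigma_h^2$, so
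$$\mathbb E[U_h\mathbf 1_{\mathcal H_h^c}]\le e^{-g_h^2/(2v_h)}\,e^{-\lambda_h^2\sigma_h^2/8}.$$
Because $4s^2>s+2$, the coefficient of $M^2$ in (10) exceeds the loss in (9). Thus, for a constant $c_s>0$ and large $T$,
$$\mathrm{Err}\le e^{-\Lambda-c_sM^2}.\tag{11}$$

### E.3 The benefit of waiting

We have $D_h=\psi(\xi-x_h,v')-\psi(\xi-x_h,v'')$, where $v'$ and $v''$ both equal $1/n_h+O(1/T)$ and
$$v'-v''=f(m_h-1)-f(m_h)=\frac{4+O(1/T)}{(n+r)^2}.$$
Let $t=\xi-y$, and suppose that $T^{-1/2}\le|t|\le2T^{-1/2}$. By Lemma 12(i) and the definition of $d(n_h,M)$,
$$D_h=\frac{2}{\sqrt{2\pi}\,(n+r)^2}\exp\Big(-\frac{M^2}2-n_h\,d(n_h,M)\,t+O(M^2/T)\Big).$$
It follows that
$$\log(D_b/D_a)=\big(\sqrt{s+1}-\sqrt s+o(1)\big)Mt.$$
So $D_b-D_a$ has the sign of $t$, and $|D_b-D_a|\ge e^{-M^2/2-O(L)}$.

The variable $\xi$ is normal with mean $y+(wM+O(L))/n$ and precision $n(1+n/q)\ge1$. Since $n\le T$ and $q$ is of order $T$, its density in the two ranges of $t$ is at least $\exp(-w^2M^2/(2n)-o(M^2))$. Each range has length $T^{-1/2}$, and $L=o(M^2)$. Therefore
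$$\mathbb E\max\{D_a,D_b\}-\max\{\mathbb ED_a,\mathbb ED_b\}=\min\big\{\mathbb E(D_a-D_b)_+,\ \mathbb E(D_b-D_a)_+\big\}\ge e^{-\Lambda-o(M^2)}.$$
Together with (7), (8) and (11), this gives $V_r>Q_{r,i}$ for every $i\ne\ell$. ∎

## F Proof of Lemma 10

### F.1 Adding and removing draws

**Lemma 13.** There is an integer $m_0=m_0(K,\varepsilon)$ such that, for large $T$ and every $(x,n)$ with $\sum_in_i=T-\rho$,
$$V_{\rho+m_0}-V_\rho\ge2(V_\rho-V_{\rho-K}).$$

*Proof.* Let $A=3K+1$ and $m_0=\lceil8K^2A^2/\varepsilon^2\rceil$. It suffices to show that, for $\rho-K<r\le\rho$,
$$V_{r+m_0}-V_r\ge3K(V_r-V_{r-1}).\tag{12}$$
Indeed, choosing $r$ with the largest increment then gives $V_{\rho+m_0}-V_{\rho-K}\ge3(V_\rho-V_{\rho-K})$.

Run an optimal algorithm with $r$ draws until it is about to draw an arm $i$ whose count is $u\ge\varepsilon T/(2K)$. This must happen, because at most $\varepsilon T/2$ draws can be made at smaller counts. Let $(x',n')$ be the state then, with $q\ge1$ draws left. The function
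$$F(t)=\mathbb E\,V_{q-1}\Big(x'+\frac{t\,\zeta\,\mathbf e_i}{\sqrt{u(u+1)}},\ n'+\mathbf e_i\Big)$$
is convex, and $F(1)=V_q(x',n')$. We apply Lemma 1 to the experiments defining $F(0)$ and $F(A)$, with their counts $n_t$ starting from $n'+\mathbf e_i$.

Taking $\nu_t=n_t-\mathbf e_i$ gives $F(0)\le V_{q-1}(x',n')$, since draws at lower counts have larger variance.

Taking $\nu_t=n_t+m_0\mathbf e_i$ gives $F(A)\le V_{q+m_0}(x',n')$, since
$$\frac{A^2-1}{u(u+1)}\le\frac{m_0}{2T^2}\le\frac1{n_{t,i}}-\frac1{n_{t,i}+m_0}.$$

By convexity, $F(A)-F(1)\ge3K(F(1)-F(0))$. Thus $V_{q+m_0}-V_q\ge3K(V_q-V_{q-1})$ at $(x',n')$. Averaging over the stopped state proves (12), because
$$V_r=\mathbb EV_q(x',n'),\qquad V_{r+m_0}\ge\mathbb EV_{q+m_0}(x',n'),\qquad V_{r-1}\ge\mathbb EV_{q-1}(x',n').\qquad∎$$

### F.2 Only the top arm of a saturated group matters

At a $G$-saturated state, let $\ell\in G$ have $x_\ell=y$. Condition (a) implies $\varepsilon T\le N$ and $R\le(1-\varepsilon)N$.

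**Lemma 14.** Consider any continuation from a $G$-saturated state that makes at most $r+\varepsilon d$ draws in total, where $d$ is its random number of draws from $G$. For large $T$ and every $j\in G\setminus\{\ell\}$,
$$\mathbb E\Big(X_j-\max_{i\in G^c\cup\{\ell\}}X_i\Big)_+\le e^{-c_2T}(V_r-V_0),$$
where $c_2>0$ depends only on $\varepsilon$ and $\chi$.

*Proof.* The assumption gives $d\le r/(1-\varepsilon)\le(1+\varepsilon)^2r\le2T$. If $y=\max_ix_i$, take $h$ from condition (c). Otherwise let $h\notin G$ be the overall leader. Put
$$v=\frac{r}{n_h(n_h+r)},\qquad z=\frac{|y-x_h|}{\sqrt v}.$$
In both cases, Lemma 12 gives $V_r-V_0\ge c_0T^{-1}(1+z)^{-2}e^{-z^2/2}$. Since $(1+z)^2e^{-\chi z}$ is bounded, it suffices to bound the expectation by $\exp(-z^2/2-\chi z-c_3T)$ for some $c_3(\varepsilon,\chi)>0$.

*Case 1: $y=\max_ix_i$.* The accumulated variance of $X_j-X_\ell$ is at most $v'=(1+\varepsilon)^2r/N^2=O(1/T)$. Condition (c) and $v\ge r/(n_hR)$ imply
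$$\frac{y-y'}{\sqrt{v'}}\ge z+\frac{\chi\varepsilon\sqrt T}2.$$
Lemma 12 gives the required bound on $\mathbb E(X_j-X_\ell)_+$.

*Case 2: $x_h>y$.* Let $\lambda=z/\sqrt v\ge z$ and $\beta=\chi\varepsilon^3T/2\ge1$. The positive part in the lemma is at most $e^{\Xi}$, where
$$\Xi=\lambda(X_j-X_h)+\beta(X_j-X_\ell).$$
Since $y-y'\ge\chi$, the initial value of this process is at most $-z^2-\chi z-\beta\chi$.

Arm $h$ receives at most $r-(1-\varepsilon)d$ draws, and $n_h+r\le R$. Its accumulated variance is therefore at most
$$v-\frac{(1-\varepsilon)d}{R^2}\le v-\frac d{(1-\varepsilon)N^2}.$$
The draws from $G$ contribute at most $(\lambda+\beta)^2d/N^2$ to the accumulated variance of $\Xi$. Using $(\lambda+\beta)^2\le\lambda^2/(1-\varepsilon)+\beta^2/\varepsilon$, we find that the total is at most
$$z^2+\frac{\beta^2d}{\varepsilon N^2}\le z^2+\frac{2\beta^2}{\varepsilon^3T}.$$
Lemma 12(ii) gives $\mathbb Ee^\Xi\le\exp(-z^2/2-\chi z-\chi^2\varepsilon^3T/4)$. ∎

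### F.3 A geometric tail bound

Set
$$m=\lceil(m_0+K)/\varepsilon\rceil,\qquad\kappa=\frac{\varepsilon}{4m}.$$
Let $\Phi$ be the value of $V_\rho-V_{\rho-K}$ at the state reached by the Bayes optimal algorithm when $\rho$ draws remain. Then $0\le\Phi\le K$, because each mean accumulates variance at most one.

Condition on a history that ends at a $G$-saturated state. Let $\mathcal E$ be the event that the algorithm makes at least $m$ further draws from $G$ before $\rho$ draws remain. We claim that, for large $T$,
$$\mathbb E[\Phi\mathbf 1_{\mathcal E}]\le\tfrac12\mathbb E\Phi.\tag{13}$$

Follow the algorithm until $\rho$ draws remain. Then continue optimally with $\rho+m_0$ draws on $\mathcal E$, and with $\rho-K$ draws otherwise. By Lemma 13, this continuation satisfies
$$\mathbb E\max_iX_i\ge V_r+3\,\mathbb E[\Phi\mathbf 1_{\mathcal E}]-\mathbb E\Phi.\tag{14}$$
If it makes $d$ draws from $G$, then by the choice of $m$ it makes at most $r-K+\varepsilon d$ draws in total.

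We now reproduce its relevant part with $r$ real draws. Let $d_t$ count the draws from $G$ through step $t$, and let $\alpha_t=d_tR/N^2$. For $i\in G$, put $Y_{t,i}=x_i$ and $\nu_{t,i}=n_i$. For $h\notin G$, put
$$Y_{t,h}=X_{t,h}-(X_{t,\ell}-x_\ell),\qquad\nu_{t,h}=\lceil(1+\alpha_t)n_{t,h}\rceil.$$
The vectors $\nu_t$ are predictable and nondecreasing. On the coordinates outside $G$, the accumulated covariance of $Y$ is
$$\operatorname{diag}(1/n_h-1/n_{t,h})+\omega_t\mathbf 1\mathbf 1^\top,\qquad\text{with }\ \omega_t\le\frac{d_t}{N(N+d_t)}.$$

At most $r$ draws are made outside $G$, so $\sum_{h\notin G}n_{t,h}\le R$. For every vector $u$, the Cauchy–Schwarz inequality gives
$$\sum_{h\notin G}u_h^2\Big(\frac1{n_{t,h}}-\frac1{\nu_{t,h}}\Big)\ge\frac{\alpha_t}{(1+\alpha_t)R}\Big(\sum_{h\notin G}u_h\Big)^2=\frac{d_t}{N^2+d_tR}\Big(\sum_{h\notin G}u_h\Big)^2.$$
The last coefficient is at least $\omega_t$, so the covariance condition of Lemma 1 holds. The number of real draws is at most
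$$(r-K+\varepsilon d-d)+\frac{dR^2}{N^2}+K\le r.$$

Since $\mathbb EX_\ell=x_\ell$, Lemma 1 yields $\mathbb E\max_{i\in G^c\cup\{\ell\}}X_i\le V_r$. Combining this with Lemma 14 and (14), we obtain
$$3\,\mathbb E[\Phi\mathbf 1_{\mathcal E}]-\mathbb E\Phi\le Ke^{-c_2T}(V_r-V_0).$$

The first $r-\rho$ draws of the algorithm are also feasible with budget $r-K$. Hence, by Lemma 2,
$$\mathbb E\Phi\ge V_r-V_{r-K}\ge\frac{V_r-V_0}{4KT^2}.\tag{15}$$
The last two displays prove (13).

Now start from any vector $x$ of first rewards, and write $\mathbb P^x$ for the predictive law. Let $\mathcal D_j$ be the event that there are at least $j$ $G$-wasteful draws. Applying (13) just before the $j$th such draw gives
$$\mathbb E^x[\Phi\mathbf 1_{\mathcal D_{j+m}}]\le\tfrac12\mathbb E^x[\Phi\mathbf 1_{\mathcal D_j}].$$
Applying (15) and condition (b) at the same time, we get
$$\frac{e^{-\kappa T}}{4KT^2}\,\mathbb P^x[\mathcal D_j]\le\mathbb E^x[\Phi\mathbf 1_{\mathcal D_j}]\le K\,2^{-\lfloor(j-1)/m\rfloor}.$$
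Take $j=\lceil\varepsilon T\rceil$. Since $2^{-\varepsilon T/m}\le e^{-2\kappa T}$,
$$\sup_x\mathbb P^x[\mathcal D_j]\le e^{-\kappa T+O(\log T)}.$$

### F.4 From the predictive law to the true law

Given the first rewards $x$, Bayes' formula expresses the likelihood ratio of the remaining history, under $\mathbb P_{\boldsymbol\mu}$ against $\mathbb P^x$, as a ratio of posterior densities at $\boldsymbol\mu$. The numerator is the final posterior density, which is at most $T^{K/2}$. The denominator is $\prod_i\phi_1(\mu_i-x_i)$, which is also the density of $x$ under $\mathbb P_{\boldsymbol\mu}$. Integrating over $x$ gives
$$\mathbb P_{\boldsymbol\mu}[\mathcal D_j]\le\mathbb P_{\boldsymbol\mu}\big[\|x-\boldsymbol\mu\|_\infty>T\big]+T^{K/2}(2T)^K\sup_x\mathbb P^x[\mathcal D_j]\le e^{-\kappa T+O(\log T)}.$$
A union bound over $G$ proves Lemma 10. ∎

## G Proof of Lemma 11

We use the notation of Section 5.2 and mark quantities at an intermediate state with a tilde. For $n\le N_i$ and any real $y$, the definition of $P_i$ and the Cauchy–Schwarz inequality give
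$$n(y-\hat\mu_{i,n})_+^2\le N_i(y-x_i)_+^2+P_i.\tag{16}$$
In the same way, both $|\hat\mu_{i,n}-\mu_i|$ and $|\hat\mu_{i,n}-x_i|$ are at most $\sqrt{W/n}$.

*Condition (b) holds whenever $r>\rho$.* Let $i$ be the current leader. If $i$ is not the best arm, let $j$ be the best arm, so that $\mu_j>\mu_i$. Otherwise let $j=J$, so that $x_j\ge x_i$. In both cases,
$$\tilde x_i-\tilde x_j\le2\sqrt{W/u},\qquad u=\min\{\tilde n_i,\tilde n_j\}.$$
Drawing the less sampled of the two arms $r$ times produces variance at least $\varepsilon/u$. Lemma 12 gives
$$V_r-V_0\ge e^{-2W/\varepsilon-O(\log T)}\ge e^{-\kappa T/2-O(\log T)},$$
where we used $W\le2cT$ and $c=\kappa\varepsilon/8$. This proves (b) for large $T$.

*Choice of a state.* Let $k\ge2$ be active and let $G=\{k,\dots,K\}$. We may assume $7\varepsilon\le\eta$. Among the last $\lfloor3\varepsilon T\rfloor$ draws from $G$, at most $\rho$ are made with $r\le\rho$, and fewer than $\varepsilon T$ are wasteful. One of them is therefore made at a state with $r>\rho$ that is not $G$-saturated. At this state,
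$$\tilde N\ge N_k-3\varepsilon T\ge\eta T/2,\qquad\tilde R\le R_{k-1}+3\varepsilon T.$$
Thus (a) holds, and so (c) must fail. This rules out $|G|=1$, which shows that $K$ is not active.

For every $h<k$, the failure of (c) says that
$$v-\tilde y'\le(1+\varepsilon)\frac{\sqrt{\tilde n_h\tilde R}}{\tilde N}(v-\tilde x_h)_++\chi\tag{17}$$
at $v=\tilde y$. The coefficient of $(v-\tilde x_h)_+$ is at most $(1+\varepsilon)\tilde R/\tilde N\le1$. Hence (17) holds for all $v\le\tilde y$.

*Passing to the final means.* Every $i\in G$ has at most $3\varepsilon T$ further draws and $\tilde n_i\ge\eta T/2$. Since $P_i\le2\gamma_0T$,
$$|\tilde x_i-x_i|\le\omega:=5\sqrt{\varepsilon\gamma_0}/\eta.$$
For $y\le y_k$, apply (17) with $v=y-\omega$ and then use (16). This gives
$$y-y_k'\le2\omega+\chi+(1+\varepsilon)\frac{\sqrt{\tilde RZ}}{\tilde N}.$$

The bounds on $\tilde N$ and $\tilde R$ imply, for a universal constant $C$,
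$$(1+\varepsilon)\frac{\sqrt{\tilde R}}{\tilde N}\le\frac{\sqrt{R_{k-1}}}{N_k}+\frac{C\sqrt\varepsilon}{\eta^2\sqrt T}.$$
Since $Z\le2\gamma_0T$, the total additive error is at most $\chi+C'\sqrt{\varepsilon\gamma_0}/\eta^2$, with $C'$ universal. For $\varepsilon=c_1\eta^6$ and $c_1$ small enough, this is at most $\eta\sqrt{\gamma_0}$. ∎
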